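# A short proof of the convergence rate of the kernel regression estimator for associated and truncated data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Guessoum and Hamrani (2017) obtained an almost sure rate, uniform on a compact set, for the kernel regression estimator when a bounded response is randomly left truncated and the observed pairs are stationary and associated, with geometrically decreasing covariances. We give a short proof whose only concentration tools are the inequalities of Bernstein and Hoeffding for independent variables. We keep their model, in which the truncation times are i.i.d., independent of the pairs, and have a Lipschitz distribution function starting to the left of the response. We also work under their kernel, smoothness and joint density conditions, the last two being understood as uniform bounds on a neighbourhood of the compact set. The proof gives the rate $\sqrt{\log n/(nh_n^d)}\vee h_n^2$, without the third term of the original bound, for bandwidths $h_n\to0$ with $\log^3n/(nh_n^d)\to0$.

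**KEYWORDS** Association; characteristic function; kernel regression; left truncation; Lynden-Bell estimator; uniform rate

## 1. Introduction

Consider a real response $Y$, a covariate $X$ with values in $\mathbb R^d$, and the regression function
$$m(x):=\mathbb E(Y\mid X=x).$$
Under random left truncation (RLT), a subject is recorded only if $Y\ge T$, where $T$ is an independent truncation time with distribution function (df) $G$. Small responses are then under-represented. One corrects for this by giving each observation the weight $1/G_n(Y_i)$, where $G_n$ is the estimator of $G$ due to Lynden-Bell (1971).

The resulting kernel estimator of $m$ was introduced by Ould Saïd and Lemdani (2006) for independent data. Liang, Li, and Qi (2009) studied it under strong mixing. Guessoum and Hamrani (2017), hereafter GH, treated association in the sense of Esary, Proschan, and Walkup (1967). This means that any two coordinatewise nondecreasing functions of finitely many of the variables have a nonnegative covariance, whenever it exists. The main result of GH, their Theorem 3.3, is the almost sure bound
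$$\sup_{x\in D}|\hat m_n(x)-m(x)|=O\left\{\sqrt{\frac{\log n}{nh_n^d}}\vee\Big(\frac{\log\log n}{n}\Big)^{\theta}\vee h_n^2\right\}.\tag{1}$$
Here $D$ is compact, $h_n$ is the bandwidth, $\gamma$ is the exponential decay rate of the covariances, and $0<\theta<\gamma/(2\gamma+6+3\kappa/2)$ with $\kappa>0$.

Their proof rests on two substantial results. One is the exponential inequality of Doukhan and Neumann (2007), which is proved by cumulant estimates and requires covariance bounds for products of every order. The other is the rate of the Lynden-Bell estimator under association (Guessoum, Sadki, and Tatachak 2012), which produces the term in $\theta$. The same scheme, an exponential inequality for dependent variables followed by an imported rate for $G_n$, is used in later work such as El Alem, Guessoum, and Tatachak (2024). We know of no earlier proof of (1) that avoids it.

Our purpose is to prove (1) without either result, under the assumptions of GH as made precise in Remark 3.1. Two observations suffice.

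- Only polynomially small tail probabilities are needed, and these can be read off the characteristic function. Since $|e^{\mathrm itS}|=1$, blocks of length of order $\log n$ can be replaced by independent ones at a polynomially small cost.
- Given the responses, the observed truncation times are independent. The normalised weights $1/G_n(Y_i)$ are an explicit function of the sizes of the risk sets. The true weights $1/G(Y_i)$ are *the same function of the conditional means of these sizes*. Hoeffding's inequality therefore compares them, and association plays no part.

Several ingredients are borrowed. The covariance argument in Lemma A.1 and the comparison of characteristic functions are due to Newman (1980); see also Bulinski and Shashkin (2007). Lipschitz approximation, Fourier smoothing and alternating blocks are classical. Ioannides and Roussas (1999) and Arab and Oliveira (2017) use such blocks with Laplace transforms, which calls for much longer blocks. The interpolation between two covariance bounds and the covering of $D$ appear in GH.

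On the truncation side, conditioning on one coordinate is familiar from the likelihood approach of Wang, Jewell, and Tsai (1986). The product formula for the estimated weights is the usual formula for the jumps of the Lynden-Bell estimator (Stute and Wang 2008). Its link with $1/G_n$ is known from He and Yang (1998) and Shen (2003). The 'holes' which can make $G_n$ vanish were studied for independent data by Keiding and Gill (1990) and Strzalkowska-Kominiak and Stute (2010).

Section 2 describes the model and the estimators. Section 3 contains the assumptions and the results, and Section 4 concludes. The proofs are in the appendix.

## 2. Model and estimators

We use the setting of GH. The response $Y$ is bounded and has a continuous df $F$, the covariate $X$ has a density $v$, and $G$ is Lipschitz. The endpoints of the support of a df $W$ are denoted by $a_W$ and $b_W$. We assume $a_G<a_F$, so that
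$$g:=G(a_F)>0\qquad\text{and}\qquad\alpha:=\mathbb P(Y\ge T)>0.$$

Before truncation, the times $T$ form an i.i.d. sequence which is independent of the sequence of pairs $(X,Y)$. The triplets with $Y\ge T$ are retained and are denoted by $(X_i,Y_i,T_i)$, $i\ge1$. We write $\mathbf P$ and $\mathbf E$ for the probability and the expectation governing this observed sequence. As in GH, the observed pairs $\xi_i:=(X_i,Y_i)$ are assumed to be strictly stationary and associated, with common law
$$F^*_{X,Y}(\mathrm dx,\mathrm dy)=\alpha^{-1}G(y)\,F_{X,Y}(\mathrm dx,\mathrm dy).\tag{2}$$

Let $\mathcal G:=\sigma(\xi_i,\ i\ge1)$. The sampling scheme implies that
$$\text{given }\mathcal G,\text{ the }T_i\text{ are independent and }\ \mathbf P(T_i\le t\mid\mathcal G)=\frac{G(t\wedge Y_i)}{G(Y_i)}.\tag{3}$$
To see this, condition on all the pairs before truncation and on all the indicators of retention. Once the pairs are fixed, each indicator depends on a single truncation time. The times therefore remain independent, and a retained time has the law $G$ conditioned not to exceed its response. This conditional law depends only on the observed pairs, which gives (3). Since $G$ is continuous, (3) shows that almost surely (a.s.) the $T_i$ are distinct and $T_i<Y_i$.

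The Lynden-Bell estimator of $G$ is
$$G_n(t):=\prod_{i\le n:\,T_i>t}\frac{nC_n(T_i)-1}{nC_n(T_i)},\qquad\text{where}\quad nC_n(t):=\#\{j\le n:T_j\le t\le Y_j\}.\tag{4}$$
Let $K_d$ be a kernel on $\mathbb R^d$, and put $K_i(x):=K_d((x-X_i)/h_n)$ and $\psi:=mv$. If $\alpha$ and $G$ were known, one would estimate $v$ and $\psi$ by
$$\tilde v_n(x):=\frac{\alpha}{nh_n^d}\sum_{i=1}^n\frac{K_i(x)}{G(Y_i)},\qquad\tilde\psi_n(x):=\frac{\alpha}{nh_n^d}\sum_{i=1}^n\frac{Y_iK_i(x)}{G(Y_i)}.\tag{5}$$
The estimator under study is
$$\hat m_n(x):=\frac{\sum_{i=1}^nY_iK_i(x)/G_n(Y_i)}{\sum_{i=1}^nK_i(x)/G_n(Y_i)}.\tag{6}$$

In GH both sums in (6) carry the factor $\alpha_n/(nh_n^d)$, where $\alpha_n$ is the estimator of $\alpha$ of He and Yang (1998). It equals $G_n(a_F)/C_n(a_F)$ when $C_n(a_F)>0$. By Lemma A.3, $\alpha_n$ and all the $G_n(Y_i)$ are a.s. positive for large $n$. Hence the factor cancels, and conventions about vanishing $G_n(Y_i)$ are immaterial.

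## 3. Assumptions and main results

The model of Section 2 is in force throughout. Let $D\subset\mathbb R^d$ be a compact set on which $v\ge\delta>0$, and let $D^+$ be an open neighbourhood of $D$, as small as we like. Denoting the components of $X_i$ by $X_{i,k}$, set
$$\theta_{i,j}:=\sum_{k,l=1}^d\operatorname{cov}(X_{i,k},X_{j,l})+2\sum_{k=1}^d\operatorname{cov}(X_{i,k},Y_j)+\operatorname{cov}(Y_i,Y_j).$$
The assumptions are as follows.

- **(H)** $h_n\to0$ and $\log^3n/(nh_n^d)\to0$.
- **(K)** $K_d$ is a compactly supported probability density, Hölder continuous with some exponent $\beta>0$, and $\int zK_d(z)\,\mathrm dz=0$.
- **(R)** For some $\gamma_0,\gamma>0$, we have $\theta_{i,j}\le\gamma_0e^{-\gamma|i-j|}$ whenever $i\ne j$.
- **(B)** $v$ is bounded on $D^+$. The vectors $(X_i,X_j)$, $i\ne j$, have densities under $\mathbf P$ which are bounded on $D^+\times D^+$ by a common constant.
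- **(S)** $v$ and $\psi$ are twice differentiable on $D^+$, with bounded second partial derivatives there.

**Remark 3.1:** Assumption (H) is weaker than that of GH, which has $\log^5n$ in place of $\log^3n$. Assumption (R) is theirs, (K) is contained in their K1, K2 and K4, and (B) and (S) correspond to their D1, D3 and D4. We do not use their conditions A, K3, D2 and $b_G\le b_F$.

GH write the bounds in D1, D3 and D4 as suprema over $D$. Their proofs use them on kernel windows centred in $D$, and use D4 with a constant independent of $i,j$; see their (A4), (A9) and Lemma A.5. We have made this reading explicit through $D^+$. It cannot simply be dropped: Remark A.1 shows that (1) can fail if the derivatives are bounded on $D$ alone.

The first theorem controls the fluctuations of the estimators in (5), which correspond to $\varphi(y)=\alpha/G(y)$ and $\varphi(y)=\alpha y/G(y)$.

**Theorem 3.1:** *Let $\varphi$ be Lipschitz on $[a_F,b_F]$. Under (H), (K), (R) and (B),*
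$$\sup_{x\in D}\frac1{nh_n^d}\Big|\sum_{i=1}^n\big\{\varphi(Y_i)K_i(x)-\mathbf E[\varphi(Y_i)K_i(x)]\big\}\Big|=O\left(\sqrt{\frac{\log n}{nh_n^d}}\right)\qquad\mathbf P\text{-a.s.}$$

The second theorem compares the estimated weights with the true ones. A common factor does not affect (6), so we give the two families the same sum by means of
$$\Lambda_n:=\frac{\sum_{i=1}^n1/G(Y_i)}{\sum_{i=1}^n1/G_n(Y_i)}.$$
Let $Y_{(1)}\ge\dots\ge Y_{(n)}$ be the first $n$ responses in *decreasing* order, ties being broken by the index.

**Theorem 3.2:** *In the model of Section 2, there is a constant $c$ depending only on $g$ such that, $\mathbf P$-a.s., for all large $n$,*
$$\left|\frac{\Lambda_n}{G_n(Y_{(k)})}-\frac1{G(Y_{(k)})}\right|\le c\sqrt{\frac{\log n}{k}},\qquad1\le k\le n.$$

Let $\bar v_n$ and $\bar\psi_n$ be defined by (5) with $\Lambda_n/G_n(Y_i)$ in place of $1/G(Y_i)$. Then $\hat m_n=\bar\psi_n/\bar v_n$, so that
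$$\hat m_n-m=\frac{(\bar\psi_n-\psi)-m\,(\bar v_n-v)}{\bar v_n}.\tag{7}$$
This decomposition and the two theorems give the main result.

**Theorem 3.3:** *In the model of Section 2, under (H), (K), (R), (B) and (S),*
$$\sup_{x\in D}|\hat m_n(x)-m(x)|=O\left\{\sqrt{\frac{\log n}{nh_n^d}}\vee h_n^2\right\}\qquad\mathbf P\text{-a.s., as }n\to\infty.$$
*In particular, (1) holds for every $\theta>0$.*

**Remark 3.2:** GH attribute the term in $\theta$ to association. Theorem 3.3 shows that it can be removed. With $h_n=(\log n/n)^{1/(d+4)}$ we obtain the rate $(\log n/n)^{2/(d+4)}$, familiar from complete independent data, for every $\gamma>0$. The bound (1), with the range of $\theta$ allowed by GH, gives this rate only when $\gamma>12/d$.

## 4. Conclusion

Under the assumptions of Section 3, dependence and truncation can be treated separately, and each reduces to an inequality for independent variables. Association is used once, in the covariance bound of Lemma A.1. The estimated weights require only stationarity and the conditional independence (3). No rate of convergence for $G_n$ or $\alpha_n$ is needed.

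## Appendix 1. Proofs

We use three classical facts.

- *Bernstein's inequality* (van der Vaart and Wellner 1996, Lemma 2.2.9). If $S$ is a sum of independent centred variables bounded in modulus by $\ell$, and $\operatorname{Var}S\le\sigma^2$, then $\mathbf P(|S|>u)\le2\exp\{-u^2/(2\sigma^2+2\ell u/3)\}$ for $u>0$.
- *Hoeffding's inequality* (Hoeffding 1963). If $R$ is a sum of $k$ independent indicators, then $\mathbf P(|R-\mathbf ER|>u)\le2\exp(-2u^2/k)$ for $u>0$.
- *Poincaré's recurrence theorem.* Almost surely, a strictly stationary sequence visits a given Borel set either never or infinitely often.

We write $h=h_n$, and $\|\cdot\|$ is the $\ell^1$ norm. The letter $c$ stands for constants which may change from line to line and do not depend on $n$, $x$ or the indices. Since $K_d$ is bounded, we may assume $\beta\le1$. We take $n$ so large that $1/n\le h\le1$ and $x-h\operatorname{supp}K_d\subset D^+$ for all $x\in D$. The $\xi_i$ take their values in $E:=\mathbb R^d\times[a_F,b_F]$, and we write $\xi_I:=(\xi_i)_{i\in I}$.

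**Lemma A.1:** *Assume (R) and put $\tau:=\beta\gamma/4$. Let $I_1,I_2$ be finite sets of indices with $\min I_2-\max I_1\ge s\ge1$. For $p=1,2$, let $f_p:E^{I_p}\to\mathbb C$ satisfy $|f_p|\le1$ and $|f_p(z)-f_p(z')|\le H\|z-z'\|^\beta$, where $H\ge1$. Then*
$$\big|\mathbf E[f_1(\xi_{I_1})f_2(\xi_{I_2})]-\mathbf Ef_1(\xi_{I_1})\,\mathbf Ef_2(\xi_{I_2})\big|\le cHe^{-\tau s},$$
*where $c$ depends only on $\gamma_0$ and $\gamma$.*

**Proof:** By separating real and imaginary parts, we may suppose that $f_1,f_2$ are real. Let $L:=e^{\gamma s/4}$ and
$$f_p^L(z):=\inf\{f_p(z')+L\|z-z'\|:z'\in E^{I_p}\}.$$
This function is $L$-Lipschitz on the whole Euclidean space. For $z\in E^{I_p}$, only points with $\|z-z'\|\le2/L$ matter in the infimum. Hence $|f_p^L|\le1$ and $0\le f_p-f_p^L\le2HL^{-\beta}$ on $E^{I_p}$. Replacing $f_1,f_2$ by $f_1^L,f_2^L$ therefore changes the covariance by at most $4HL^{-\beta}=4He^{-\tau s}$.

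Let $A_p$ be $L$ times the sum of all the coordinates of $\xi_{I_p}$. The functions $A_p\pm f_p^L$ are nondecreasing, so association gives, for both choices of sign,
$$0\le\operatorname{cov}(A_1+f_1^L,A_2\pm f_2^L)+\operatorname{cov}(A_1-f_1^L,A_2\mp f_2^L)=2\operatorname{cov}(A_1,A_2)\pm2\operatorname{cov}(f_1^L,f_2^L).$$
At most $r$ pairs $(i,j)\in I_1\times I_2$ satisfy $j-i=r$. Thus, by (R),
$$|\operatorname{cov}(f_1^L,f_2^L)|\le\operatorname{cov}(A_1,A_2)=L^2\sum_{i\in I_1,\,j\in I_2}\frac{\theta_{i,j}+\theta_{j,i}}2\le\gamma_0L^2\sum_{r\ge s}re^{-\gamma r}\le ce^{-\gamma s/4}.$$
The result follows since $\tau\le\gamma/4$ and $H\ge1$. ∎

For $\varphi$ as in Theorem 3.1, put
$$Z_i(x):=\varphi(Y_i)K_i(x)-\mathbf E[\varphi(Y_i)K_i(x)],\qquad u_n:=\sqrt{nh^d\log n}.$$
After multiplying $\varphi$ by a constant, we may assume $|Z_i(x)|\le1$.

**Lemma A.2:** *Assume (H), (K), (R) and (B). For every $q>0$ there is $\lambda>0$ such that, for all large $n$,*
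$$\sup_{x\in D}\mathbf P\Big(\Big|\sum_{i=1}^nZ_i(x)\Big|>4\lambda u_n\Big)\le cn^{-q}.$$

**Proof:** Fix $x\in D$ and write $Z_i=Z_i(x)$. As a function of $\xi_i$, it is $\beta$-Hölder with constant at most $c/h$.

*Variance.* By (2), the density of $X_i$ is at most $v/\alpha$. So (B) gives $\mathbf EZ_i^2\le ch^d$, and $|\mathbf EZ_iZ_j|\le ch^{2d}$ for $i\ne j$. Lemma A.1 also gives $|\mathbf EZ_iZ_j|\le ch^{-1}e^{-\tau|i-j|}$. The geometric mean of the last two bounds, with weight $\eta:=d/(2d+1)$ on the second, is $ch^de^{-\eta\tau|i-j|}$. Hence there is a constant $c_0$ such that
$$\operatorname{Var}\Big(\sum_{i\in I}Z_i\Big)\le c_0h^d\,\#I\qquad\text{for every finite set }I.\tag{A1}$$

*Independent blocks.* Cut $\{1,\dots,n\}$ into consecutive blocks of length $\ell:=\lceil(q+3)\tau^{-1}\log n\rceil$, the last one possibly shorter. Let $W_1,W_2,\dots$ be the sums of the $Z_i$ over the odd-numbered blocks, and let $S:=\sum_jW_j$. Let $S'$ be a sum of independent variables with the same individual laws as the $W_j$. By telescoping,
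$$|\mathbf Ee^{\mathrm itS}-\mathbf Ee^{\mathrm itS'}|\le\sum_{j\ge2}\big|\mathbf Ee^{\mathrm it(W_1+\dots+W_j)}-\mathbf Ee^{\mathrm it(W_1+\dots+W_{j-1})}\,\mathbf Ee^{\mathrm itW_j}\big|.$$
There are at most $n$ terms. Lemma A.1 applies to each with $s=\ell$ and $H=1+c|t|n/h\le c(1+|t|)n^2$. Therefore
$$|\mathbf Ee^{\mathrm itS}-\mathbf Ee^{\mathrm itS'}|\le c(1+|t|)n^3e^{-\tau\ell}\le c(1+|t|)n^{-q},\qquad t\in\mathbb R.\tag{A2}$$

*Tails.* Fix a $C^\infty$ function $\chi$ with $\mathbb I_{[-1,1]}\le\chi\le\mathbb I_{[-2,2]}$. By Fourier inversion, $\chi(y)=\int e^{\mathrm ity}\hat\chi(t)\,\mathrm dt$ with $\int(1+|t|)|\hat\chi(t)|\,\mathrm dt<\infty$. For $u\ge1$, it follows from (A2) that $|\mathbf E\chi(S/u)-\mathbf E\chi(S'/u)|\le cn^{-q}$. Bernstein's inequality and (A1) then give
$$\mathbf P(|S|>2u)\le1-\mathbf E\chi(S/u)\le\mathbf P(|S'|>u)+cn^{-q}\le2\exp\Big(-\frac{u^2}{2c_0nh^d+2\ell u/3}\Big)+cn^{-q}.$$
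Take $u=\lambda u_n$ with $\lambda^2=3c_0q$. By (H), $\ell u=O\big(\sqrt{nh^d\log^3n}\big)=o(nh^d)$. For large $n$ the denominator is thus at most $3c_0nh^d$, and the exponential is at most $n^{-q}$. The even-numbered blocks satisfy the same bound, and the lemma follows. ∎

**Proof of Theorem 3.1:** Choose $D_n\subset D$ with at most $cn^{d(1+1/\beta)}$ points, such that every $x\in D$ is within $n^{-1-1/\beta}$ of some $x'\in D_n$. Since $h\ge1/n$, (K) gives $|Z_i(x)-Z_i(x')|\le c/n$. Hence
$$\sup_{x\in D}\Big|\sum_{i=1}^nZ_i(x)\Big|\le\max_{x'\in D_n}\Big|\sum_{i=1}^nZ_i(x')\Big|+c.$$
By Lemma A.2 with $q=d(1+1/\beta)+2$, the maximum exceeds $4\lambda u_n$ with probability at most $cn^{-2}$. The Borel–Cantelli lemma shows that the left side is a.s. $O(u_n)$. It remains to divide by $nh^d$. ∎

We now turn to the weights, and first show that they are well defined.

**Lemma A.3:** *Almost surely, for all large $n$, we have $C_n(a_F)>0$ and $G_n(a_F)>0$. In particular, $G_n(Y_i)>0$ for all $i\le n$.*

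**Proof:** Let $M_j:=\max(\{a_F\}\cup\{Y_i:i<j,\ T_i\le a_F\})$, which is nondecreasing in $j$, and let $\Delta_j:=(G(Y_j)-G(M_j))^+$. Then $G(M_{j+1})-G(M_j)=\Delta_j\mathbb I_{\{T_j\le a_F\}}$. Conditioning on $\mathcal G$ and $T_1,\dots,T_{j-1}$, we obtain from (3)
$$\mathbf P(T_j>M_j)=\mathbf E\frac{\Delta_j}{G(Y_j)}=\frac1g\,\mathbf E[G(M_{j+1})-G(M_j)].$$
These probabilities add up to at most $1/g$. So a.s. $T_j\le M_j$ for all but finitely many $j$.

Next, a.s. the following holds for every rational $y$: if some $Y_j$ exceeds $y$, then there is an $i$ with $Y_i>y$ and $T_i\le a_F$. Indeed, $Y_i>y$ infinitely often by recurrence, and given $\mathcal G$ the events $\{T_i\le a_F\}$ are independent with probabilities at least $g$. In particular, $C_n(a_F)>0$ for large $n$. Taking $y\in(T_j,Y_j)$ for each of the finitely many exceptional $j$, we also get $\max_{j\le n}T_j\le M_{n+1}$ for large $n$.

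For such $n$, let $j\le n$ satisfy $T_j>a_F$. By the definition of $M_{n+1}$, there is $i\le n$ with $T_i\le a_F<T_j\le Y_i$. Both $i$ and $j$ are counted in $nC_n(T_j)$, which is therefore at least $2$. Thus every factor of $G_n(a_F)$ is positive. The last assertion holds because $G_n$ is nondecreasing. ∎

**Proof of Theorem 3.2:** Let $T_{(k)}$ be the truncation time attached to $Y_{(k)}$. For $n$ as in Lemma A.3, put
$$w_k:=\frac1{G(Y_{(k)})},\qquad\hat w_k:=\frac{\Lambda_n}{G_n(Y_{(k)})},\qquad R_k:=\#\{j\le k:T_{(j)}\le Y_{(k)}\}.$$
Both families of weights are nondecreasing in $k$, they have the same sum $\Sigma$, and $1\le w_k\le1/g$. The quantities $w_k$ and $R_k$ make sense for every $n$, and the ordering is $\mathcal G$-measurable. By (3), $R_k$ is conditionally a sum of $k$ independent indicators, with mean
$$r_k:=\mathbf E(R_k\mid\mathcal G)=\frac{w_1+\dots+w_k}{w_k}\ge gk.\tag{A3}$$

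*An exact identity.* We claim that
$$R_k=\frac{\hat w_1+\dots+\hat w_k}{\hat w_k}.\tag{A4}$$
Let $k<n$. On the interval $(Y_{(k+1)},Y_{(k)}]$ we have $nC_n(t)=\#\{j\le k:T_{(j)}\le t\}$, and only times $T_{(j)}$ with $j\le k$ can lie there. As $t$ crosses the interval, this count rises from $R_{k+1}-1$ to $R_k$, by one unit at each truncation time. The corresponding factors in (4) telescope:
$$\frac{\hat w_k}{\hat w_{k+1}}=\frac{G_n(Y_{(k+1)})}{G_n(Y_{(k)})}=\prod_{l=R_{k+1}}^{R_k}\frac{l-1}{l}=\frac{R_{k+1}-1}{R_k}.$$
This remains true if the interval contains no truncation time, as in the case of a tie, for then $R_{k+1}-1=R_k$. Hence $R_{k+1}\hat w_{k+1}=R_k\hat w_k+\hat w_{k+1}$, and (A4) follows from $R_1=1$.

By (A3), $w_1+\dots+w_{j-1}=(1-1/r_j)(w_1+\dots+w_j)$. By (A4), the same relation links the $\hat w_j$ and $R_j$. Consequently
$$w_k=\frac{\Sigma}{r_k}\prod_{j=k+1}^n\Big(1-\frac1{r_j}\Big),\qquad\hat w_k=\frac{\Sigma}{R_k}\prod_{j=k+1}^n\Big(1-\frac1{R_j}\Big).\tag{A5}$$

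*Comparison.* Hoeffding's inequality, applied given $\mathcal G$, yields $\mathbf P(|R_k-r_k|>\sqrt{2k\log n})\le2n^{-4}$. By the Borel–Cantelli lemma, a.s. for all large $n$,
$$|R_k-r_k|\le\sqrt{2k\log n},\qquad1\le k\le n.$$
Let $k_0:=\lceil8g^{-2}\log n\rceil$, which is at most $n$ for large $n$. For $k\ge k_0$, both $R_k$ and $r_k$ are at least $gk/2\ge2$. On $[gk/2,\infty)$, the derivatives of $\log t$ and $\log(1-1/t)$ are bounded by $c/k$ and $c/k^2$, respectively. So (A5) gives, for $k\ge k_0$,
$$\Big|\log\frac{\hat w_k}{w_k}\Big|\le c\sqrt{\log n}\,\Big(k^{-1/2}+\sum_{j>k}j^{-3/2}\Big)\le c\sqrt{\frac{\log n}k}.$$
The right side is bounded in this range and $w_k\le1/g$, so the theorem holds for $k\ge k_0$. For $k<k_0$, monotonicity gives $0<\hat w_k\le\hat w_{k_0}\le c$. Thus $|\hat w_k-w_k|\le c$, which suffices because $(\log n)/k\ge g^2/8$. ∎

**Proof of Theorem 3.3:** Put $\varepsilon_n:=\sqrt{\log n/(nh^d)}$. All the bounds below hold a.s. and uniformly in $x\in D$. By (2),
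$$\mathbf E\tilde v_n(x)=\int K_d(z)v(x-hz)\,\mathrm dz,\qquad\mathbf E\tilde\psi_n(x)=\int K_d(z)\psi(x-hz)\,\mathrm dz.$$
By Taylor's formula, (K) and (S), these equal $v(x)+O(h^2)$ and $\psi(x)+O(h^2)$. The functions $\alpha/G(y)$ and $\alpha y/G(y)$ are Lipschitz on $[a_F,b_F]$, so Theorem 3.1 gives
$$|\tilde v_n-v|+|\tilde\psi_n-\psi|=O(\varepsilon_n+h^2).\tag{A6}$$
In particular, $\sum_{i\le n}K_i(x)\le nh^d\tilde v_n(x)/\alpha=O(nh^d)$.

Let $K_{(k)}(x)$ be the kernel value attached to $Y_{(k)}$. Splitting the following sum at $k=nh^d$, we get
$$\sum_{k=1}^n\frac{K_{(k)}(x)}{\sqrt k}\le2\|K_d\|_\infty\sqrt{nh^d}+\frac1{\sqrt{nh^d}}\sum_{i=1}^nK_i(x)=O\big(\sqrt{nh^d}\big).$$
As $Y$ is bounded, Theorem 3.2 now yields
$$|\bar v_n-\tilde v_n|+|\bar\psi_n-\tilde\psi_n|\le\frac{c\sqrt{\log n}}{nh^d}\sum_{k=1}^n\frac{K_{(k)}(x)}{\sqrt k}=O(\varepsilon_n).\tag{A7}$$
By (A6), (A7) and the boundedness of $m$, the numerator in (7) is $O(\varepsilon_n+h^2)$, and the denominator is at least $\delta/2$ for large $n$. This proves the theorem. ∎

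**Remark A.1:** The following example supports Remark 3.1 and is not used in the proofs. Take $d=1$, $D=\{0\}\cup\{2^{-k}:k\ge1\}$ and i.i.d. data. Let $\zeta\ge0$ be a nonzero smooth function supported in $[1/4,1/2]$, with $|\zeta'|\le1$, and set
$$b(x):=\sum_{k\ge1}64^{-k}\zeta\big(16^k(x-2^{-k})\big).$$
Then $|b'(x)|\le\min(1/4,x^2)$, the function $b$ is twice differentiable, and $b=b'=b''=0$ on $D$. Let $X$ have a smooth compactly supported density which is a positive constant on $[-1,2]$. Let $Y=X+b(X)+e$, with $e$ uniform on $[0,1]$ and independent of $X$. The pair $(X,Y)$ is associated, being a nondecreasing function of independent variables. Let $T$ be uniform on an interval to the left of $a_F$, so that $G_n(Y_i)=G(Y_i)=1$. Use the Epanechnikov kernel and $h_n=n^{-1/5}$.

The assumptions of GH, with suprema over $D$ only, then hold for every $\gamma$, so $\theta=1/3$ is allowed in (1). For $n=16^{5k}$ and $x=2^{-k}$, however, $\mathbf E\tilde v_n(x)=v(x)$, while
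$$\mathbf E\tilde\psi_n(x)-\psi(x)=v(x)\int K_1(z)\,b(x-hz)\,\mathrm dz\ge c\,64^{-k}=c\,n^{-3/10}$$
with $c>0$. By Theorem 3.1, the fluctuations are $O(n^{-2/5}\sqrt{\log n})$. Along this subsequence the error of $\hat m_n$ is therefore at least of order $n^{-3/10}$, which is incompatible with (1) for $\theta=1/3$.
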